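# Near-Optimal Coresets for Multinomial Probit Regression with Known and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider multinomial probit regression with $K$ classes, $d$ features, $\mu$-complex data and error covariances of condition number at most $\kappa$. Sampling by the leverage scores of the features, mixed with uniform sampling, gives a $(1\pm\epsilon)$-coreset of size $\tilde O(\kappa\mu Kd/\epsilon^2)$ for one fixed covariance. Size $\tilde O(\min\{\kappa,K\}\,\kappa\mu K^2d/\epsilon^2)$ suffices for all such covariances at once.

Suppose that $K\ge3$, $\mu\ge6$, $\epsilon$ is below a constant and $d$ is at least logarithmic in the other parameters. Then the first bound is optimal in the worst case up to logarithmic factors. If also $\kappa\ge2$, so is the second, up to a further factor $\min\{\kappa,K\}^{\eta}$ for any fixed $\eta>0$. This last lower bound stores a locally decodable code in the covariance matrix.

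## 1 Multinomial Probit Regression

**Setting:** The data are $n$ pairs $(x_i,y_i)\in\mathbb R^d\times[K]$, where $K\ge2$. They carry weights $w_i>0$ with sum $\mathcal W$.

**Model:** The parameters are $B\in\mathbb R^{d\times K}$ and a covariance matrix $\Sigma$. A point $x$ has the utility vector $v=B^Tx$. Its label is the index of the largest entry of $v+\xi$, where $\xi\sim N(0,\Sigma)$. Thus the label is $y$ when $v+\xi$ lies in the cone
$$\mathcal C_y=\{z\in\mathbb R^K: z_y\ge z_k\text{ for all }k\}.$$

**Likelihood:** The loss of one point and the negative log-likelihood are
$$g_\Sigma(v,y)=-\ln P(v+\xi\in\mathcal C_y),\qquad f_w(B,\Sigma)=\sum_{i=1}^n w_i\,g_\Sigma(B^Tx_i,y_i).$$
The pairs $(B,\Sigma)$ and $(tB,t^2\Sigma)$ describe the same model. Covariances of condition number at most $\kappa$ are therefore represented by
$$\mathcal S_\kappa=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.$$
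The freedom to estimate $\Sigma$ is the usual reason for choosing this model [Hausman and Wise, 1978]. Each term of $f_w$ is then a $(K-1)$-dimensional Gaussian integral, so reducing the number of terms is especially valuable.

**Results:** Theorems 1 and 3 give the following worst-case coreset sizes, up to logarithmic factors. The parameter $\mu$ measures the overlap of the classes (Definition 2), and $\nu=\min\{\kappa,K\}$.

| Covariance | Sufficient | Necessary |
|---|---|---|
| one fixed $\Sigma\in\mathcal S_\kappa$ | $\kappa\mu Kd/\epsilon^2$ | $\kappa\mu Kd/\epsilon^2$ |
| all of $\mathcal S_\kappa$, $\kappa\ge2$ | $\nu\,\kappa\mu K^2d/\epsilon^2$ | $\nu^{1-\eta}\,\kappa\mu K^2d/\epsilon^2$ |

The last column assumes $K\ge3$, $\mu\ge6$, small $\epsilon$, fixed $\eta>0$ and $d\ge C\ln(\kappa\mu K/\epsilon)$. For constant $\kappa\ge2$, an unknown covariance therefore costs one factor $K$. The resulting size can far exceed the number of parameters.

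**Earlier work:** Our starting point is [Probit notes]. For $K=2$, these notes bound the total sensitivity by $O(\mu d)$ and leave the VC dimension for arbitrary weights open. Binary probit coresets of size $\tilde O(\mu d^2/\epsilon^2)$ and $\tilde O(\mu^2d/\epsilon^2)$ appear in [Munteanu et al., 2022] and [Woodruff and Yasuda, 2023]. The rate $\tilde O(\mu d/\epsilon^2)$, which is our case $K=2$, was proved for the logistic loss and the squared ReLU in [Munteanu and Omlor, 2024].

Our contribution concerns $K$ and $\Sigma$. Coresets for Gaussian copula models of continuous data are studied in [Ding et al., 2026]. We know of no earlier coreset bound for multinomial probit regression.

**Notation:** The letters $C,c$ denote positive absolute constants whose values may change. We write $\|u\|_\Sigma^2=u^T\Sigma u$. The polar cone of $\mathcal C_y$ is
$$\mathcal U_y=\Big\{u:\sum_ku_k=0,\ u_k\ge0\text{ for }k\ne y\Big\}.$$
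By duality, the distance from $v$ to $\mathcal C_y$ is
$$D_\Sigma(v,y)=\min_{v+z\in\mathcal C_y}\|z\|_{\Sigma^{-1}}=\max\{\langle u,v\rangle: u\in\mathcal U_y,\ \|u\|_\Sigma\le1\}.$$
For $u\in\mathcal U_y$ and $\Sigma\succeq I$ we have
$$\|u\|_1=2|u_y|\le2\|u\|_2\le2\|u\|_\Sigma.\tag{1}$$
Hence $D_\Sigma(\cdot,y)$ is 2-Lipschitz for $\|\cdot\|_\infty$. It is also positively homogeneous and vanishes on $\mathcal C_y$. We omit $y$ when it is fixed.

**Lemma 1.** *Let $\Sigma\succeq I$. For all $v,z$,*
$$\Big|\sqrt{g_\Sigma(v)}-\sqrt{g_\Sigma(v+z)}\Big|\le\min\Big\{\tfrac1{\sqrt2}\|z\|_{\Sigma^{-1}},\ \sqrt2\,\|z\|_\infty\Big\}.$$

*Proof.* Apply Hölder's inequality to the likelihood ratio of the two Gaussians. For $p>1$ it gives
$$P(v+z+\xi\in\mathcal C_y)\le P(v+\xi\in\mathcal C_y)^{1-1/p}\exp\big(\tfrac{p-1}2\|z\|^2_{\Sigma^{-1}}\big).$$
Thus $g_\Sigma(v)\le\frac p{p-1}g_\Sigma(v+z)+\frac p2\|z\|_{\Sigma^{-1}}^2$. Optimizing $p$ and using symmetry gives the first bound.

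For the second bound, put $\delta=\|z\|_\infty$. Then $2\delta e_y-z\in\mathcal C_y$, so $g_\Sigma(v+2\delta e_y)\le g_\Sigma(v+z)$. Now apply the first bound to the shift $2\delta e_y$. □

The next lemma extends the quadratic bounds of [Probit notes] to $K$ classes.

**Lemma 2.** *For $\Sigma\in\mathcal S_\kappa$,*
$$\frac{\max_kv_k-v_y}{2\sqrt\kappa}\le\frac{D_\Sigma(v)}{\sqrt2}\le\sqrt{g_\Sigma(v)}\le\frac{D_\Sigma(v)}{\sqrt2}+C\sqrt{\nu\ln(\kappa K)}.$$

*Proof.* For the first inequality, test $u=(e_k-e_y)/\sqrt{2\kappa}$. For the second, let $u$ attain $D_\Sigma(v)$. The event $v+\xi\in\mathcal C_y$ implies $\langle u,\xi\rangle\le-D_\Sigma(v)$, which has probability at most $e^{-D_\Sigma(v)^2/2}$.

If $v+z\in\mathcal C_y$, then $g_\Sigma(v+z)\le g_\Sigma(0)$. By Lemma 1 it remains to bound $g_\Sigma(0)$, which we do in two ways.

A union bound gives $g_\Sigma(2\sqrt{\kappa\ln K}\,e_y)\le\ln2$, so $g_\Sigma(0)\le C\kappa\ln K$ by Lemma 1. Also, the density of $N(0,\Sigma)$ is at least $\kappa^{-K/2}$ times that of $N(0,I)$, so $g_\Sigma(0)\le\ln K+\frac K2\ln\kappa$. □

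We also need to control the dependence on $\Sigma$. Part (b) below compresses a Gram matrix by projection and rounding, in the spirit of [Alon and Klartag, 2017].

**Lemma 3.** *Let $0<\eta\le1$.*

*(a) If $\Sigma,\Sigma'\in\mathcal S_\kappa$ and $\|\Sigma-\Sigma'\|\le\eta$, then*
$$\Big|\sqrt{g_\Sigma(v)}-\sqrt{g_{\Sigma'}(v)}\Big|\le\eta\|v\|_\infty+\sqrt{K\eta}.$$

*(b) There is a set $\mathcal N$ of matrices with $\ln|\mathcal N|\le C\kappa K\eta^{-2}\ln^2(\kappa K/\eta)$ such that every $\Sigma\in\mathcal S_\kappa$ has some $\Sigma'\in\mathcal N$ with $\Sigma'\succeq I$ and*
$$|D_\Sigma(v,y)-D_{\Sigma'}(v,y)|\le8\eta\|v\|_\infty\quad\text{for all }v,y.$$

*Proof.* (a) We have $\Sigma/(1+\eta)\preceq\Sigma'\preceq(1+\eta)\Sigma$. So the density of $N(0,\Sigma')$ is at least $(1+\eta)^{-K}$ times that of $N(0,\Sigma/(1+\eta))$. This gives
$$g_{\Sigma'}(v)\le g_\Sigma(\sqrt{1+\eta}\,v)+K\eta.$$
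Apply Lemma 1, and then exchange the two matrices.

(b) Write $\Sigma=I+RR^T$. The rows of $R$ have norm at most $\sqrt\kappa$. Let $\Gamma$ have $r$ rows and independent $N(0,1/r)$ entries. The matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1] states that, for a bounded set $Z$,
$$E\sup_{z\in Z}\big|\|\Gamma z\|_2-\|z\|_2\big|\le\frac C{\sqrt r}\,E\sup_{z\in Z}|\langle\gamma,z\rangle|,\qquad\gamma\sim N(0,I).$$
For $Z=\{R^Tu:\|u\|_1\le1\}$ the right side is at most $C\sqrt{\kappa\ln(2K)/r}$. So for $r=\lceil C\kappa\eta^{-2}\ln K\rceil$, some $\Gamma$ has deviation at most $\eta$.

The rows of $R\Gamma^T$ lie in the ball of radius $2\sqrt\kappa$ in $\mathbb R^r$. Round them to an $\eta$-net of that ball, call the result $R'$, and put $\Sigma'=I+R'R'^T$. There are at most $(5\sqrt\kappa/\eta)^{rK}$ possible results. Moreover,
$$\big|\|u\|_\Sigma-\|u\|_{\Sigma'}\big|\le2\eta\|u\|_1.$$
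By (1), the two norms agree on $\mathcal U_y$ within a factor $1+4\eta$. So do the two distances, and both are at most $2\|v\|_\infty$. □

## 2 Coresets

**Definition 1.** *A vector $\tilde w\in\mathbb R^n_{\ge0}$ is a $(1\pm\epsilon)$-coreset for a set $\mathcal S$ of covariances if*
$$|f_{\tilde w}(B,\Sigma)-f_w(B,\Sigma)|\le\epsilon f_w(B,\Sigma)\qquad\text{for all }B\text{ and all }\Sigma\in\mathcal S.$$
*Its size is its number of nonzero entries.*

Already for two classes, small coresets need an overlap condition [Munteanu et al., 2018; Probit notes]. We compare the mean squared margin of a point with its worst squared violation.

**Definition 2.** *Let $\mu\ge1$. The data are $\mu$-complex if for every $B$, with $v_i=B^Tx_i$,*
$$\sum_iw_i\,\frac1{K-1}\sum_k(v_{ik}-v_{iy_i})^2\le\mu\sum_iw_i\big(\max_kv_{ik}-v_{iy_i}\big)^2.$$

For $K=2$ the best $\mu$ is one plus the parameter of [Probit notes]. If every pair of classes is $\mu'$-complex in that binary sense, summing over the pairs shows that $\mu=1+\mu'$ works. Pairwise overlap is not required, however. By compactness, some finite $\mu$ works unless there is a $B$ that makes all $v_{ik}-v_{iy_i}$ nonpositive and one of them negative.

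### 2.1 Lower Bounds

Put $\Lambda=\ln(\kappa\mu K/\epsilon)$ and $L=\ln(\kappa\mu Kd/\epsilon)$.

**Theorem 1.** *Let $K\ge3$, $\kappa\ge1$, $\mu\ge6$, $0<\epsilon\le c$ and $d\ge C\Lambda$.*

*(a) There are a matrix $\Sigma\in\mathcal S_\kappa$ and $\mu$-complex data for which every $(1\pm\epsilon)$-coreset for $\{\Sigma\}$ has size at least*
$$\frac{\kappa\mu Kd}{\epsilon^2L^C}.$$

*(b) Let $\kappa\ge2$ and $\eta>0$. There are $\mu$-complex data for which every $(1\pm\epsilon)$-coreset for $\mathcal S_\kappa$ has size at least*
$$c_\eta\,\frac{\nu^{1-\eta}\,\kappa\mu K^2d}{\epsilon^2L^C},$$
*where $c_\eta>0$ depends only on $\eta$.*

By Lemma 2,
$$F_w(B,\Sigma):=\sum_iw_iD_\Sigma(B^Tx_i,y_i)^2=\lim_{t\to\infty}2f_w(tB,\Sigma)/t^2.$$
A coreset must therefore preserve $F_w$ as well. We will use $B$ to single out a small group of points, and $\Sigma$ to choose which points of the group count most. We first study how many such choices a covariance can make. Fix $\delta=1/(352(4\Lambda)^3)$.

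**Definition 3.** *Let $Y\subseteq[K]$ with $|Y|\ge cK$, and let $\mathcal A\subseteq\{0,1\}^s$ with $s\le\log_2K$. We say that $\mathcal S_\kappa$ stores tables on $Y\times\mathcal A$ with overhead $Q$ if the following holds. There are an affine map $(a,h)\mapsto v(a,h)\in\mathbb R^K$ and numbers $c_0\ge0$, $c_1\ge\frac14$ with $c_0+c_1\le1$. For every table $A:Y\times\mathcal A\to\{0,1\}$ there is a $\Sigma_A\in\mathcal S_\kappa$ such that:*

*(i) For $(y,a)\in Y\times\mathcal A$ and $h\le4\Lambda$,*
$$\big|D_{\Sigma_A}(v(a,h),y)^2-(c_0+c_1A(y,a))\,h_+^2\big|\le\delta h_+^2.$$

*(ii) For $a\in[0,1]^s$ and $h\le0$,*
$$\sum_{y\in[K]}D_{\Sigma_A}(v(a,h),y)^2\le Q(1+h^2)/\kappa.$$

Both of our constructions reserve two classes, named $+$ and $-$. Put
$$\Pi=\tfrac12(e_+-e_-)(e_+-e_-)^T.$$

**Lemma 4.** *For $\kappa\ge2$, the set $\mathcal S_\kappa$ stores tables with $|Y|=K-2$, $s=0$ and overhead 16. Property (i) holds without error. For the table $A\equiv1$, the construction works for every $\kappa\ge1$.*

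*Proof.* Let $Y$ consist of the other classes, let $v=h(e_++e_-)$, and put
$$\Sigma_A=I+(\kappa-1)\Pi+\sum_{y\in Y}(1-A(y))e_ye_y^T.$$
Let $y\in Y$ and $u\in\mathcal U_y$. Since $|u_y|\ge u_++u_-$,
$$\|u\|_{\Sigma_A}^2\ge\big(\tfrac52-A(y)\big)(u_++u_-)^2,$$
with equality at $u=\frac12(e_++e_-)-e_y$. Hence $D^2=(\frac25+\frac4{15}A(y))h_+^2$, which is (i).

If $h\le0$, only the labels $y\in\{+,-\}$ contribute to (ii). For them, $\|u\|_{\Sigma_A}^2\ge\kappa u_y^2/2$ on $\mathcal U_y$. By (1), each contributes at most $8h^2/\kappa$. □

So the variances store one bit per class. The correlations can store almost $\nu$ bits per class. In the next construction, the quadratic program that defines $D_\Sigma$ evaluates a circuit. It may violate a small fraction of the gates at little cost, so we use a circuit that decodes each bit along many different paths.

The code and its decoder are the classical Reed–Muller ones, see [Yekhanin, 2012]. A link between locally decodable codes and slow convergence of sample means was found, in another setting, by [Briët et al., 2019].

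**Lemma 5.** *Let $t\ge2$ be an integer, $q=2^t$ and $J=q^t$. Suppose $J(q\Lambda)^{C_0}\le\nu$ for a sufficiently large constant $C_0$. Then $\mathcal S_\kappa$ stores tables with $|\mathcal A|\ge J/(2t)^t$ and overhead $(q\Lambda)^C$, where $C$ does not depend on $C_0$.*

*Proof.* **The code.** Let $\mathbb F$ be the field with $q$ elements. Identify $\mathbb F^t$ with $\{0,1\}^s$ through an $\mathbb F_2$-basis $\iota_1,\dots,\iota_s$, where $s=t^2\le2q$. Let $\mathcal A=\mathbb H^t$ for a set $\mathbb H\subseteq\mathbb F$ of size $\lfloor(q-2)/t\rfloor+1\ge q/(2t)$.

Each row $A(y,\cdot)$ extends to a polynomial of total degree at most $q-2$. Compose it with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1, and call the result $Z_y$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F$. Hence, for $a\in\mathcal A$,
$$A(y,a)=\bigoplus_{\lambda\in\mathbb F\setminus\{0\}}Z_y(a+\lambda\zeta)\qquad\text{for every }\zeta\in\mathbb F^t\setminus\{0\}.\tag{2}$$

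**The circuit.** The input wires are $V_0(p)=Z_y(p)$ for $p\in\mathbb F^t$. Selector gates compute
$$V_j(p)=V_{j-1}(p+a_j\iota_j),\qquad j=1,\dots,s,$$
so that $V_s(p)=Z_y(p+a)$. For each $\zeta\ne0$, a chain of XOR gates adds the wires $V_s(\lambda\zeta)$, $\lambda\ne0$. By (2), all $J-1$ outputs equal $A(y,a)$. The circuit has $O(Jq)$ gates.

Each gate is described by four rules with two premises. The rules of a selector are "$a_j=b'$ and $V_{j-1}(p+b'\iota_j)=b$ imply $V_j(p)=b$". The rules of an XOR gate are "inputs $b$ and $b'$ imply output $b\oplus b'$".

**The linear system.** Let $Y$ consist of $G$ groups of $Jq$ labels. Here $G\ge2$ is a power of two, of order $cK/(Jq)$. Each group has its own copy of the circuit and is a leaf of a complete binary tree. For $u\in\mathbb R^K$, the *mass* of a group is $M=-\sum u_y$, summed over its labels.

Introduce variables $X[\omega,b]$ for each wire $\omega$ and bit $b$. Also introduce $X[\tau,j,b]$ for each tree node $\tau$, index $j\in[s]$ and bit $b$. At a leaf, the latter variable stands for the premise $a_j=b$. Impose the following constraints, the first four in every group:

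1. $X[V_0(p),b]\ge-\sum u_y$, summed over the labels of the group with $Z_y(p)=b$.
2. $X''\ge X+X'-M$ for each rule with premises $X,X'$ and conclusion $X''$.
3. $0\ge X[\omega,0]$ for each output wire $\omega$.
4. $X[\tau,j,0]+X[\tau,j,1]=M$ at the leaf $\tau$ of the group.
5. $X[\tau,j,b]\ge X[\tau',j,b]$ whenever $\tau'$ is a child of $\tau$.

Turn each inequality into an equation with its own slack variable. Assign a new class $k$ to every variable, slacks included. This takes $O(GJq)$ classes, which fit among the $K$ classes if $c$ is small.

Let $\alpha=c\delta/(q\Lambda)$. Substitute $X=Ju_k/\alpha$ for the wire variables and the slacks of types 1–3. Substitute $X=u_k/\alpha$ for the other variables. Multiply the equations of types 1–3 by $\alpha/J$, those of type 4 by $\alpha/\sqrt J$, and those of type 5 by $\alpha$. The result is a system $Eu=0$.

We claim that $\|E\|^2=O(q)$. There are at most four entries $\pm1$ per row and $O(q)$ per column, so these entries form a matrix of squared norm $O(q)$. The remaining entries join the rows of a group to its own labels and leaf variables. They form a block diagonal matrix, and each block has squared Frobenius norm at most
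$$O(Jq)\,\frac{1+Jq\alpha^2}{J^2}+s\,\frac{2+Jq\alpha^2}{J}=O(1).$$

**The covariance.** Let $e_{j,b}$ be the unit vector of the class of $X[\text{root},j,b]$. With $P=Cq^2\Lambda/(\alpha\delta)$, define
$$\Sigma_A=I+(\kappa-1)\Big(\Pi+\frac{E^TE}{\|E\|^2}\Big),\qquad v(a,h)=h(e_++e_-)-P\sum_j\big(a_je_{j,0}+(1-a_j)e_{j,1}\big).$$
The matrices $\Pi$ and $E^TE$ act on disjoint coordinates, so $\Sigma_A\in\mathcal S_\kappa$. Moreover,
$$\|u\|_{\Sigma_A}\le1\quad\Longrightarrow\quad\|Eu\|_2\le\vartheta:=C\sqrt{q/\kappa}.\tag{3}$$

**Property (ii).** If $h\le0$, then $v\le0$, so every label with utility zero has distance zero. This also gives (i) for $h\le0$. The labels $\pm$ have $u_y^2\le2/\kappa$, as in Lemma 4. If $y$ is a root class, a row of type 5 gives $|u_y|\le\|Eu\|_2\le\vartheta$. Since $D\le2|u_y|\,\|v\|_\infty$ for the maximizing $u$, the overhead is $(q\Lambda)^C$.

It remains to prove (i) for $0<h\le4\Lambda$. We take $c_0=0$ and $c_1=\frac23$.

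**The case $A(y,a)=1$.** As in Lemma 4, $D^2\le\frac23h^2$. For the reverse bound, put $u_y=-1$. Give the value 1 to the variables of the true wire values in the group of $y$. Do the same for the variables $X[\tau,j,a_j]$ on the path from the root to that group. Set all other labels and non-slack variables to zero.

All constraints then hold, with slacks in $\{0,1,2\}$. The coordinates of $u$ used by the variables sum to
$$\beta=O(q\alpha+s\Lambda\alpha)\le\delta/2.$$
Put $u_+=u_-=(1-\beta)/2$. Then $u\in\mathcal U_y$, $\|u\|_{\Sigma_A}^2=\|u\|_2^2\le\frac32$ and $\langle u,v\rangle=(1-\beta)h$. Hence $D^2\ge(\frac23-\delta)h^2$.

**The case $A(y,a)=0$.** Suppose some $u\in\mathcal U_y$ with $\|u\|_{\Sigma_A}\le1$ has $\langle u,v\rangle>\delta h$. Then the group of $y$ has mass $M\ge u_++u_->\delta$. Also, every root class with utility $-P$ has $u_k\le4\Lambda/P$.

Call $M-X$ the *deficit* of a variable $X$ of this group. By (3) and the constraints of types 5 and 4, each true premise about $a_j$ has deficit at most
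$$\Delta=C\big(\Lambda/P+\Lambda\vartheta+\sqrt J\,\vartheta\big)/\alpha.$$
All variables, including the slacks, are nonnegative. So each inequality of types 1–3 is violated by at most $J/\alpha$ times the absolute value of its entry in $Eu$.

For a true input bit, the right side of constraint 1 is at least $M$, because the omitted labels have nonnegative coordinates. Its deficit is therefore at most the violation. By constraint 2, the deficit of a conclusion is at most the sum of the deficits of its premises, plus the violation.

Follow the true computation of output $\zeta$, which equals 0, and finish with constraint 3. We obtain
$$M\le qs\Delta+(\text{sum of the violations along this computation}).$$
For fixed $a$, each layer of selectors is a permutation. Thus every constraint is used by fewer than $q$ of the $J-1$ computations. Average over $\zeta$ and apply Cauchy–Schwarz to the $O(Jq)$ rows:
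$$M\le qs\Delta+\frac q{J-1}\cdot C\sqrt{Jq}\cdot\frac{J\vartheta}\alpha\le\frac{Cq^2\Lambda}{\alpha}\Big(\frac1P+\sqrt{\frac{Jq}\kappa}\Big).$$
By the choice of $P$ and $C_0$ this is at most $\delta$, a contradiction. Hence $D\le\delta h$. □

*Proof of Theorem 1.* We construct many instances, no two of which can share a coreset. Isolating points by an affine function goes back to [Munteanu et al., 2018]. Fourier analysis on the cube was used to obtain a factor $\epsilon^{-2}$ in [Li et al., 2021].

**Parameters.** For (b), apply Lemma 5 with the largest admissible $t$. If there is none, then $\nu\le\Lambda^C$ and we apply Lemma 4. For (a), apply Lemma 4 with $A\equiv1$.

Put $T=|Y||\mathcal A|$ and $Q'=C\Lambda^6Q$. In Lemma 5 we have $t\le\sqrt{\log_2\nu}$, and maximality gives $J\ge\nu\,2^{-O(t)}\Lambda^{-C_0}$. So in case (b),
$$T/Q'\ge c_\eta K\nu^{1-\eta}/\Lambda^C.\tag{4}$$
Let $r'=\max\{2,\lfloor\log_2(\kappa\mu K/Q')\rfloor\}$. Then
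$$2^{r'}Q'/(\kappa\mu K)\le\ln^C(1/\epsilon).\tag{5}$$
Indeed, with Lemma 5 we have $Q'\le\kappa$ if $C_0$ is large. With Lemma 4 we have $Q'=O(\Lambda^6)$.

Finally, let $N=2^r$ be the largest power of two below $\epsilon^{-2}\ln^{-C_1}(1/\epsilon)$, for a large constant $C_1$.

**The instances.** Split the features into $\lfloor d/d_0\rfloor$ blocks of size $d_0=1+s+r+r'=O(\Lambda)$. Every point is supported on one block. A block contains two kinds of points.

- *Data points* have features $(1,a,p,z)$, where $a\in\mathcal A$, $p\in\{0,1\}^r$ and $z\in\{0,1\}^{r'}$. Each such vector occurs with every label in $Y$. The weights lie in $\{1,\dots,18\}$. The $TN$ points that share a block and a value of $z$ form a *cell*.
- *Anchors* have features $(1,\frac12\mathbf 1\pm\frac14e_j)$ for $j\in[d_0-1]$. Each such vector occurs with every label in $[K]$. The weight is $W=48d_0W_0/\mu$, where $W_0=18|\mathcal A|N2^{r'}$.

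Instances differ only in the weights of their data points.

**They are $\mu$-complex.** Center the utilities, so that $\sum_k(v_k-v_y)^2=\|v\|_2^2+Kv_y^2$. Fix a block. Let $\mathcal E_k$ be the sum of $v_k^2$ over its anchor vectors, and let $\mathcal E=\sum_k\mathcal E_k$.

Since $\sum_y(\max_kv_k-v_y)^2\ge\|v\|_2^2$, the anchors contribute at least $W\mathcal E$ to the sum on the right of Definition 2. They contribute at most $3W\mathcal E$ on the left.

A data vector is a combination of the anchor vectors with coefficients of absolute value at most 2. So its utilities satisfy $v_k^2\le8d_0\mathcal E_k$. Each label has data weight at most $W_0$ in the block. The data points therefore contribute at most $24d_0W_0\mathcal E=\mu W\mathcal E/2$ on the left. This suffices because $3+\mu/2\le\mu$.

**The weights of a cell.** Index a cell by $i\in Y\times\mathcal A$ and $p\in\{0,1\}^r$. Consider the orthogonal map
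$$\hat\Delta_{i,\gamma}=N^{-1/2}\sum_p(-1)^{\langle\gamma,p\rangle}\Delta_{i,p},\qquad\gamma\in\{0,1\}^r.$$
Place a unit cube around each integer vector $\Delta$ with $\|\hat\Delta\|_1<TN$. These cubes lie in a rotated $\ell_1$-ball of radius $\frac32TN$, whose volume is at most $9^{TN}$. A greedy choice therefore gives $2^{TN}$ vectors in $\{1,\dots,18\}^{TN}$ whose pairwise differences satisfy
$$\|\hat\Delta\|_1\ge TN.\tag{6}$$
For (a), run this argument with $T=1$ and repeat the weights for all labels. This gives $2^N$ vectors that satisfy (6). Every cell picks one of the vectors, independently of the other cells.

**Reading a cell.** Consider the cell $z^*$ of some block. For $\gamma\in\{0,1\}^r$ and $\theta\in[-\frac34,r+\frac34]$, put
$$h=\langle\gamma,p\rangle-\theta-2(r+1)\|z-z^*\|_1.$$
This function is affine on the unit cube. Let $B$ produce the utilities $v(a,h)$ on the block and vanish elsewhere.

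On the other cells of the block we have $h<0$, so they contribute nothing to $F_w(B,\Sigma_A)$. On the anchors we have $-C\Lambda^2\le h<0$. By (ii), they contribute at most $TN\cdot2^{r'}Q'/(\kappa\mu K)$, and this contribution is the same for all instances. With (i) and (5),
$$F_w(B,\Sigma_A)\le TN\ln^C(1/\epsilon).\tag{7}$$

Now let two instances $w,w'$ differ in this cell by $\Delta\ne0$. Put
$$S_{i,l}=\sum_{p:\langle\gamma,p\rangle=l}\Delta_{i,p},\qquad l=0,\dots,r.$$
By (6), some $\gamma$ gives $\|S\|_1\ge T\sqrt N$. Choose $l_0$ with $\sum_i|S_{i,l_0}|\ge\|S\|_1/(r+1)$. For integers $l$,
$$\mathbf 1[l=l_0]=\frac83\sum_{j=0}^3(-1)^j\binom3j\Big(l-l_0+\frac34-\frac j2\Big)_+^2.$$
The absolute values of these coefficients sum to less than 22. Hence, for one of four thresholds $\theta$, the numbers $\phi_i=\sum_lS_{i,l}(l-\theta)_+^2$ satisfy
$$\|\phi\|_1\ge\frac{\|S\|_1}{22(r+1)}.$$
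By (i), $F_w-F_{w'}$ equals $\sum_i(c_0+c_1A_i)\phi_i$ up to an error $\delta(r+1)^2\|S\|_1$. Compare the table $A_i=\mathbf 1[\phi_i>0]$ with its complement. For one of them,
$$|F_w-F_{w'}|\ge\frac{T\sqrt N}{352(r+1)}.$$
In case (a) all $\phi_i$ are equal, so the table $A\equiv1$ already gives this bound. By (7) and the choice of $N$,
$$|F_w-F_{w'}|>2\epsilon(F_w+F_{w'}).\tag{8}$$

**Counting.** Round the weights of a coreset down to multiples of $\epsilon\min\{1,W\}$. The result is a $(1\pm2\epsilon)$-coreset, so by (8) it serves only one instance.

Evaluating at $B=0$, where $\ln2\le g_\Sigma(0,y)\le C\nu\ln(\kappa K)$, shows that the coreset weights are at most $e^{O(L)}$. There are $e^{O(L)}$ points. Hence there are $e^{O(mL)}$ rounded coresets of size at most $m$.

The number of cells is at least $c\kappa\mu Kd/(\Lambda Q')$. Each cell carries $N$ bits in case (a) and $TN$ bits in case (b). Comparing the two counts and using (4) proves the theorem. □

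By (8), the same lower bounds hold for the number of bits in any summary from which all values of $f_w$ can be recovered within a factor $1\pm\epsilon$. Taking $\kappa=e^{cd}$ also shows that unrestricted covariances force size $e^{\Omega(d)}$, even for $K=3$, $\mu=6$ and a small constant $\epsilon$.

## 3 Sensitivity Sampling

Let $H=\sum_iw_ix_ix_i^T$. Take any scores with
$$s_i\ge w_ix_i^TH^\dagger x_i+\frac{w_i}{\mathcal W},\qquad S=\sum_is_i.\tag{9}$$
Equality gives $S\le d+1$. Draw $m$ independent indices with probabilities $s_i/S$, and give each draw of $i$ the weight $w_iS/(ms_i)$. This distribution uses neither the labels nor the covariance.

We analyze the sample by covering the square roots of the losses in the maximum norm. This method is used for other losses in [Lee, 2023], [Jambulapati et al., 2024] and [Munteanu and Omlor, 2024]. In this section $\delta$ is a free radius, and $N(\mathcal T,\delta)$ is the least number of $\ell_\infty$-balls of radius $\delta$ that cover $\mathcal T$.

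**Theorem 2** ([Ledoux and Talagrand, 1991], Sections 3.3 and 11.1)**.**

*(a) Let $z_1,\dots,z_M$ have Euclidean norm at most $\tau$, and let $\mathcal T=\{(\langle z_j,\beta\rangle)_j:\|\beta\|_2\le R\}$. Then*
$$\ln N(\mathcal T,\delta)\le CR^2\tau^2\ln(2M)/\delta^2.$$

*(b) Suppose all $a\in\mathcal T\subseteq\mathbb R^m$ satisfy $\|a\|_2\le R$ and $\|a\|_\infty\le\delta_{\max}$. For independent random signs $\s_j$ and $0<\delta_0\le\delta_{\max}$,*
$$E\sup_{a\in\mathcal T}\Big|\sum_j\s_ja_j^2\Big|\le CR\Big(\sqrt m\,\delta_0+\int_{\delta_0}^{\delta_{\max}}\sqrt{\ln(2N(\mathcal T,\delta))}\,d\delta\Big).$$

Part (a) is the dual Sudakov inequality. Part (b) is Dudley's bound, stopped at scale $\delta_0$ and combined with $\|a^2-a'^2\|_2\le2R\|a-a'\|_\infty$.

**Lemma 6.** *Let the data be $\mu$-complex, $\Sigma\in\mathcal S_\kappa$ and $B\mathbf 1=0$. Then $f=f_w(B,\Sigma)$ satisfies*
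$$\|H^{1/2}B\|_F^2\le4\kappa\mu Kf\qquad\text{and}\qquad\mathcal W\le8\kappa\mu f.$$

*Proof.* By Lemma 2, the left side of Definition 2 is at most $4\kappa\mu f$. Centered utilities satisfy $\|v\|_2^2\le\sum_k(v_k-v_y)^2$, which gives the first claim.

For the second claim we split the points as in [Probit notes, Lemma 6]. Suppose $v_{ik}-v_{iy_i}\ge-1$ for some $k\ne y_i$. Since $\xi_k-\xi_{y_i}$ has variance at least 2, the loss of point $i$ is at least $-\ln\Phi(1/\sqrt2)>\frac14$, where $\Phi$ is the standard normal distribution function. Such points have total weight at most $4f$.

Every other point has mean squared margin at least 1. These points have total weight at most $4\kappa\mu f$. □

Let $\mathcal S$ be either a single matrix of $\mathcal S_\kappa$ or all of $\mathcal S_\kappa$. Put $\Theta=1$ in the first case and $\Theta=\nu K$ in the second.

Denote the sampled points by $(x_j,y_j)$ and their new weights by $\tilde w_j$, for $j\in[m]$. Let $\mathcal T\subseteq\mathbb R^m$ consist of the vectors
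$$a_j=\sqrt{\frac{\tilde w_j\,g_\Sigma(B^Tx_j,y_j)}{f_w(B,\Sigma)}},\qquad B\in\mathbb R^{d\times K},\ \Sigma\in\mathcal S.$$
Put $\rho^2=\kappa\mu KS/m$ and $\ell=\ln(\kappa Km)$.

**Lemma 7.** *For $\mu$-complex data and every outcome of the sampling, all $a\in\mathcal T$ satisfy $\|a\|_\infty\le\delta_{\max}:=C\rho\sqrt\ell$. Moreover,*
$$\ln(2N(\mathcal T,\delta))\le C\Theta\ell^2\rho^2/\delta^2\qquad\text{for }\rho/\sqrt m\le\delta\le\delta_{\max}.$$

*Proof.* Adding a constant to all utilities does not change the loss, so assume $B\mathbf 1=0$. Write
$$\sigma=f_w(B,\Sigma)^{-1/2},\qquad\omega_j=\sigma\sqrt{\tilde w_j},\qquad b_j=\omega_jB^Tx_j.$$
Then
$$a_j=\omega_j\sqrt{g_\Sigma(b_j/\omega_j,y_j)}.$$
We cover $b$, $\sigma$ and $\Sigma$ as three independent arguments of this expression.

**The utilities.** The entry $b_{jk}$ is the inner product of $\sqrt{\tilde w_j}\,H^{\dagger/2}x_j$ with column $k$ of $\sigma H^{1/2}B$. By (9), the vector has norm at most $\sqrt{S/m}$. By Lemma 6, the matrix has Frobenius norm at most $2\sqrt{\kappa\mu K}$.

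So $\|b\|_\infty\le2\rho$, and Theorem 2(a) gives a $c\delta$-net for $b$ of logarithmic size $C\ell\rho^2/\delta^2$. By Lemma 1, $a$ is $\sqrt2$-Lipschitz in $b$.

**The scale.** By Lemma 6, $\sigma\le\sigma_0:=\sqrt{8\kappa\mu/\mathcal W}$. Since $\tilde w_j\le\mathcal WS/m$, we get $\omega_j\le(\sigma/\sigma_0)\rho\sqrt{8/K}$. Lemma 2 now gives
$$\Big|a_j-\frac{D_\Sigma(b_j,y_j)}{\sqrt2}\Big|\le\frac\sigma{\sigma_0}\,\delta_1,\qquad\delta_1:=C\rho\sqrt{\nu\ell/K}.\tag{10}$$
This proves the bound on $\|a\|_\infty$.

Let $\eta=c/\sqrt{m\ell}$. By (10), all scales below $\eta\sigma_0$ give the same $a$ up to $c\delta$. By Lemma 1, changing $\sigma$ by a factor at most $1+\eta$ changes $a_j$ by at most $\eta(a_j+\sqrt2\|b\|_\infty)\le c\delta$. A geometric grid of logarithmic size $C\ell$ therefore suffices. Since $\ell\le C\ell^2\rho^2/\delta^2$, this settles the case of one fixed covariance.

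**The covariance at fine scales.** By Lemma 3(a), moving $\Sigma$ by $c/m$ in operator norm changes $a$ by at most a small multiple of $\rho/\sqrt m$. A net of this precision has logarithmic size $CK^2\ell$. If $\delta=O(\delta_1)$, then
$$K^2\ell\le C\nu K\ell^2\rho^2/\delta^2,$$
as required. For $\kappa\ge K$ this covers the whole range of $\delta$.

**The covariance at coarse scales.** Let $\kappa<K$ and $\delta\ge2\delta_1$. By (10), it suffices to cover the vectors $(D_\Sigma(b_j,y_j)/\sqrt2)_j$ within $\delta/2$.

For $\delta\ge6\rho$ the zero vector does so. Otherwise, combine the net for $b$ with the set from Lemma 3(b) for $\eta=\delta/(100\rho)$. The logarithmic size is at most $C\kappa K\ell^2\rho^2/\delta^2$, and $\kappa=\nu$ in this case. □

**Theorem 3.** *Let the data be $\mu$-complex, let $0<\epsilon<1$, and let the scores satisfy (9). If*
$$m\ge C\,\Theta\,\frac{\kappa\mu KS}{\epsilon^2}\ln^4(\kappa Km),$$
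*then the sample is a $(1\pm\epsilon)$-coreset for $\mathcal S$ with probability at least $9/10$. In particular, there are coresets of size*
$$O\Big(\frac{\kappa\mu Kd}{\epsilon^2}L^4\Big)\ \text{ for any fixed }\Sigma\in\mathcal S_\kappa,\qquad O\Big(\frac{\nu\,\kappa\mu K^2d}{\epsilon^2}L^4\Big)\ \text{ for all of }\mathcal S_\kappa.$$

*Proof.* For fixed $(B,\Sigma)$, the ratio $f_{\tilde w}/f_w=\|a\|_2^2$ is a sum of independent terms and has mean 1. Let
$$\mathrm{err}=E\sup_{a\in\mathcal T}\big|\|a\|_2^2-1\big|,$$
which is finite by Lemma 7. Symmetrize, and apply Theorem 2(b) conditionally on the sample with $\delta_0=\rho/\sqrt m$. Lemma 7 gives
$$\mathrm{err}\le C\sqrt\Theta\,\rho\ell^2\;E\sup_{a\in\mathcal T}\|a\|_2\le C\sqrt\Theta\,\rho\ell^2\sqrt{1+\mathrm{err}}.$$
The assumption on $m$ makes the prefactor at most $\epsilon/20$. Hence $\mathrm{err}\le\epsilon/10$, and Markov's inequality finishes the proof. □

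For $\epsilon\le1/3$, a minimizer of the coreset loss over $B$ and $\Sigma\in\mathcal S$ is thus a $(1+3\epsilon)$-approximate minimizer on the full data. We make no claim about the time needed to find it.

## 4 Notes

### 4.1 Covariates That Depend on the Class

In many choice models the utilities are $v_i=X_i\beta$, with arbitrary $X_i\in\mathbb R^{K\times d}$ and $\beta\in\mathbb R^d$. Definition 2 applies without change. Let $z_{ik}$ be row $k$ of $X_i$ minus row $y_i$, written as a column, and put
$$M=\sum_{i,k}\frac{w_iz_{ik}z_{ik}^T}{K-1},\qquad s_i=\sum_k\frac{w_iz_{ik}^TM^\dagger z_{ik}}{K-1}+\frac{w_i}{\mathcal W}.$$

**Corollary 1.** *With these scores, $S\le d+1$ and Theorem 3 holds for this model.*

*Proof.* The bound on $S$ follows from $\operatorname{tr}(M^\dagger M)\le d$. The proof of Lemma 6 gives $\beta^TM\beta\le4\kappa\mu f$ and $\mathcal W\le8\kappa\mu f$.

In Lemma 7, use $b_{jk}=\omega_jz_{jk}^T\beta$. Since $\tilde w_jz_{jk}^TM^\dagger z_{jk}\le KS/m$, the bound $\|b\|_\infty\le2\rho$ and the size of the net for $b$ are unchanged. No other step uses the form of the utilities. □

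### 4.2 Online Leverage Scores

For the model of Section 1, the scores (9) are those of the binary problem. The online scheme of [Cohen et al., 2020] and [Probit notes] therefore applies, with $O(d^2)$ numbers of working memory besides the sample. This amount does not depend on $K$.

**Algorithm 1: One-Pass Coreset**

**Input:** a stream of triples $(x_i,y_i,w_i)$ and a size $m$.

1. Start with $H_0=0$, $\mathcal W_0=S=0$ and $m$ empty slots.
2. For each point $i$:
   - Set $H_i=H_{i-1}+w_ix_ix_i^T$ and $\mathcal W_i=\mathcal W_{i-1}+w_i$.
   - Set $s_i=w_ix_i^TH_i^\dagger x_i+w_i/\mathcal W_i$, and add $s_i$ to $S$.
   - Overwrite each slot with $(x_i,y_i,w_i,s_i)$, independently with probability $s_i/S$.
3. Return the slots, with weights $w_iS/(ms_i)$.

**Corollary 2.** *Let $\lambda$ be the smallest nonzero eigenvalue among $H_1,\dots,H_n$. The scores of Algorithm 1 satisfy (9), and*
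$$S\le2d\ln(1+\|H\|/\lambda)+1+\ln(\mathcal W/w_1).$$
*So Theorem 3 applies to its output when $m$ meets the condition stated there.*

*Proof.* Each slot ends up holding point $i$ with probability $s_i/S$. Condition (9) holds because $H_i\preceq H$ and $x_i$ lies in the range of $H_i$. Finally,
$$w_ix_i^TH_i^\dagger x_i\le2w_ix_i^T(H_i+\lambda I)^{-1}x_i\le2\ln\frac{\det(H_i+\lambda I)}{\det(H_{i-1}+\lambda I)},$$
and $w_i/\mathcal W_i\le\ln(\mathcal W_i/\mathcal W_{i-1})$ for $i\ge2$. Both sums telescope. □

### 4.3 Remaining Gaps

Apart from logarithms, Theorems 1 and 3 differ only by the factor $\nu^\eta$ for unknown covariance. It comes from the rate and the number of queries of the code in Lemma 5. It is absorbed by the logarithms when $\kappa$ or $K$ is polylogarithmic. Our lower bounds do not cover $d<C\ln(\kappa\mu K/\epsilon)$.
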